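# Superpolynomial Sample Complexity of Parameter Estimation in Nonlinear Ordinary Differential Equations with Fixed Sampling Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noisy, sparsely sampled experiments with unknown initial conditions are needed to estimate a parameter of a nonlinear differential equation. We show that polynomially many need not suffice, even for a two-species Lotka–Volterra model with one unknown parameter, full state measurements and known Gaussian noise. If all experiments are sampled at the same $m\ge2$ positive times, however these are chosen, the minimax error from $N$ experiments is $\exp\big(-\Theta(\log N/(\log\log N)^{1/(m+1)})\big)$. The lower bound applies to every estimator, and a moment algorithm attains it up to the constant in the exponent. Both bounds rest on a Harnack inequality for the Riemann surface of the sampled solution map. By contrast, one sample per experiment, taken at a slightly randomized time, gives error $O(N^{-1/2})$.

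## 1 Introduction

Rate constants in biological and chemical models are often fitted to repeated experiments. Each experiment starts from its own unknown state and yields a few noisy measurements. Since a single trajectory cannot be sampled densely, accuracy is sought by running more experiments.

Talitckii and Peet [17] developed Picard-based algorithms for such low-quality data. Under convexity assumptions, they prove convergence to an approximate stationary point of a least-squares loss. They also examine numerically how the parameter error falls as predator–prey populations are added. This raises a question which does not depend on the algorithm: how many experiments does a given accuracy require?

Existing theory suggests a benign answer. Without noise, boundedly many experiments reveal every identifiable parameter [13]. With noise and one densely sampled trajectory, the usual square-root rate is attainable [5, 6]. The lower bounds of Schötz and Siebel [16] for nonparametric vector fields, where the initial conditions are known, are polynomial in the sample size.

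We show that unknown initial conditions change the answer. Consider logistic growth of one species which benefits a second:

$$\dot x_1=x_1(1-x_1),\qquad \dot x_2=\theta x_1x_2,\qquad x(0)=(\xi,1).\tag{1}$$

This is the predator–prey model of [17] without predation losses, saturation or mortality. It is linear in $\theta$, and one noise-free sample determines $\theta$ with Lipschitz stability. Nevertheless, on any fixed schedule of $m\ge2$ positive times, the number of noisy experiments necessary and sufficient to guarantee error $\epsilon$ is

$$N=(1/\epsilon)^{\Theta\left((\log\log(1/\epsilon))^{1/(m+1)}\right)}.$$

The lower bound covers Picard methods, global least squares and Bayesian methods alike. It passes to every model class containing (1), such as the quadratic vector fields.

The unknown initial conditions are incidental parameters in the sense of Neyman and Scott [11], and general consistency results for such problems go back to Kiefer and Wolfowitz [8]. The closest work on rates concerns regression with errors in variables. Taupin [18] and Butucea and Taupin [1] proved upper bounds for parametric regression functions. The latter authors asked whether a $\sqrt N$-consistent estimator always exists. Chen, Gu and Kwon [4] proved subpolynomial lower bounds for the coefficient of a projection on a *non-analytic* function, where the regression need not be correctly specified. Our model is analytic and correctly specified, and we determine the order of the exponent.

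We borrow several tools. Moment matching with Hermite expansions is as in [2, 19], and our algorithm is a version of the denoised method of moments [19]. Auxiliary polynomials in logarithms come from transcendence theory [10]. Monodromy has been used to control the growth and zeros of analytic functions in [12]. The kernel in Sec. 4 is suggested by the Cauchy laws for Brownian windings [9, 14]. The main new ingredient is a Harnack inequality which gives the right order for both statistical bounds.

Sec. 2 states the result and Sec. 3 defines the algorithm. Sec. 4 proves the Harnack inequality, from which Secs. 5 and 6 derive the lower and upper bounds. Sec. 7 examines which parameters are hard and shows that irregular sampling removes the obstruction.

### Notation

We write $L=\log N$, and all statements involving $N$ are for $N$ sufficiently large. The constants $C,c>0$ may change between lines. They depend only on the schedule, the noise level, the parameter interval and, in Sec. 5, a fixed rational number. We write $A\lesssim A'$ for $A\le CA'$, and $\asymp$ for two-sided bounds.

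Integrals over $X=[1/4,3/4]$ are taken against the uniform probability measure. The $L^2$ and supremum norms on $X$ are $\|\cdot\|$ and $\|\cdot\|_\infty$. For a polynomial $P$, $|P|$ is the sum of the moduli of its coefficients. We use the complex discs $B=\{|\xi-\frac12|\le\frac14\}$ and $\Omega=\{|\xi-\frac12|\le\frac12\}$. Total variation distance is denoted by $\mathrm{TV}$.

## 2 Formulating the Estimation Problem for Multiple Experiments

Fix a compact interval $\Theta\subset[0,\infty)$ of positive length, a noise level $\sigma>0$, and times $0<t_1<\dots<t_m$. A further sample at $t_0=0$ may or may not be available. Experiment $i\in\{1,\dots,N\}$ returns

$$Y_{ij}=x(t_j;\xi_i,\theta)+\sigma e_{ij},$$

where $x$ solves (1) and the $e_{ij}$ are independent standard Gaussian vectors. The initial conditions $\xi_i$ are independent of each other and of the noise. Their common density $\mu$ is unknown and belongs to

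$$\mathcal M=\{\mu\in C(X):\ \tfrac12\le\mu\le2,\ \textstyle\int\mu=1\}.$$

The minimax error is

$$\mathcal R_N=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ \mu\in\mathcal M}\mathbb E|\hat\theta-\theta|.$$

**Theorem 1.** *Let $\ell_N=(\log\log N)^{1/(m+1)}$ if $m\ge2$, and $\ell_N=(\log\log N/\log\log\log N)^{1/2}$ if $m=1$. For every schedule, every $\sigma>0$ and every $\Theta$ as above,*

$$N^{-C/\ell_N}\le\mathcal R_N\le N^{-c/\ell_N}.$$

*In particular, $N^a\mathcal R_N\to\infty$ for every $a>0$.*

The proof is completed in Sec. 6. Since a supremum dominates an average, the lower bound also holds for arbitrary deterministic initial conditions in $X$, which is the setting of [17].

### 2.1 Reformulation using the Solution Map

Let $\tau_j=e^{t_j}-1$, $w_j=1+\tau_j\xi$ and $y_j=\log w_j$. Solving (1) gives

$$x_1(t_j)=\frac{(1+\tau_j)\xi}{w_j},\qquad x_2(t_j)=w_j^\theta=e^{\theta y_j}.\tag{2}$$

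The quantity $b_j=\tau_j/w_j$ equals $\tau_j-\tau_j^2x_1(t_j)/(1+\tau_j)$. With $z_j=w_j^\theta$, the samples at positive times are therefore equivalent to an observation of

$$F_\theta(\xi)=(b_1,\dots,b_m,z_1,\dots,z_m)$$

with independent Gaussian errors of known standard deviations $\sigma_1,\dots,\sigma_{2m}$. Without noise, $\theta=\log z_1/\log(\tau_1/b_1)$.

For $R\ge2$, set $G(R)=R^m$ if $m\ge2$, and $G(R)=R\log R$ if $m=1$. The sequence $\ell_N$ is chosen so that

$$k\,G(\ell)\asymp L/\ell_N\quad\text{whenever}\quad k\asymp L/\log L,\ \ \ell\asymp\ell_N.\tag{3}$$

## 3 A Moment Algorithm for Parameter Estimation

The algorithm estimates the moments $M_\gamma(\theta,\mu)=\int F_\theta^\gamma\mu$ without bias, and then looks for a parameter consistent with them. It does not estimate individual initial conditions. Below, $\mathrm{He}_r$ is the monic Hermite polynomial for the standard Gaussian law.

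> **Algorithm 1 (Moment Feasibility).**
>
> INPUT: noisy observations $U_1,\dots,U_N$ of $F_\theta(\xi_1),\dots,F_\theta(\xi_N)$.
>
> 1. Set $k=\lfloor L/(8\log L)\rfloor$ and $\varepsilon=N^{-1/8}$.
> 2. For $|\gamma|\le2k$, compute $\hat M_\gamma=\frac1N\sum_i\prod_j\sigma_j^{\gamma_j}\mathrm{He}_{\gamma_j}(U_{ij}/\sigma_j)$.
> 3. Call $\theta'\in\Theta$ feasible if some measurable density $\frac12\le\mu'\le2$ satisfies $|M_\gamma(\theta',\mu')-\hat M_\gamma|\le\varepsilon^2/2$ for all $|\gamma|\le2k$.
>
> OUTPUT: the least feasible $\theta'$, or $\min\Theta$ if there is none.

For each $\theta'$, Step 3 is a linear feasibility problem. By weak compactness of the densities, the feasible pairs $(\theta',\hat M)$ form a closed set, so the output is well defined and measurable.

**Lemma 2.** *With probability at least $1-N^{-1/5}$, the true pair $(\theta,\mu)$ satisfies the inequalities of Step 3.*

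*Proof.* By Lem. 15, $\hat M_\gamma$ is unbiased with variance at most $(Ck)^{2k}/N\le N^{-3/4}$. Chebyshev's inequality and a union bound give failure probability at most $4(2k+1)^{2m}N^{-1/4}$. ∎

## 4 A Harnack Inequality on the Riemann Surface of the Solution Map

Both bounds depend on how small a polynomial in $\xi,y_1,\dots,y_m$ can be on $X$. To answer this, we continue the logarithms to

$$\mathcal S=\{(\xi,y)\in\mathbb C\times\mathbb C^m:\ e^{y_j}=w_j(\xi),\ j=1,\dots,m\}.$$

This is a connected covering of the sphere punctured at $\infty$ and at the $m$ distinct points $-1/\tau_j$. Its deck transformations are $T_n(\xi,y)=(\xi,y+2\pi in)$, $n\in\mathbb Z^m$. The principal branch identifies $X\subset B\subset\Omega$ with subsets of $\mathcal S$, and we put $B_n=T_nB$.

### 4.1 An Approximate Heat Kernel

Set $\tau_0=0$, $w_0=1$ and $y_0=0$. For $0\le j\le m$, define

$$\varphi=\log\sum_{j=0}^m|w_j|,\qquad a_j=\varphi-\operatorname{Re}y_j\ge0,\qquad v_j=\operatorname{Im}y_j,\qquad\varrho=\Delta\varphi.$$

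Local estimates are made in two charts. For $|\xi|\le2$ we use the coordinate $\xi$. For $|\xi|\ge1/2$ we use the coordinate $1/\xi$ and divide all the $w_j$ by $\xi$. This division leaves $a_j$, $v_j-v_0$ and the measure $\varrho\,dA$ unchanged. In either chart, differentiation gives

$$\varrho=\Big(\sum_j|w_j|\Big)^{-2}\sum_{i<j}\frac{(\tau_i-\tau_j)^2}{|w_iw_j|}.$$

No two $w_j$ vanish together. Hence, with $g_j=1+|\nabla y_j|$, each chart satisfies

$$|\varphi|+|\nabla\varphi|\lesssim1,\qquad g_j\lesssim\frac1{|w_j|},\qquad g_ig_j\lesssim\varrho\lesssim\sum_l\frac1{|w_l|}\quad(i\ne j).\tag{4}$$

In particular, $\varrho$ is integrable over the sphere.

Let $\mathcal K(a,v)=a/(\pi(a^2+v^2))$ be the Poisson kernel. For a scale $t\ge1$, define on $\mathcal S$ the chart-independent function

$$\Phi_t=\int_{\mathbb R}\prod_{j=0}^m\mathcal K(t+a_j,v_j+\omega)\,d\omega.$$

**Lemma 3.** *For $t\ge1$:*

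a) $|\Delta\Phi_t-\varrho\,\partial_t\Phi_t|\lesssim t^{-2}\varrho\,\Phi_t$, $\ |\partial_t\Phi_t|\lesssim\Phi_t$, *and* $|\nabla\Phi_t|\lesssim\Phi_t\sum_jg_j/(1+a_j)$.

b) $\sum_n\Phi_t\circ T_n\lesssim1$.

c) $\Phi_t\circ T_n\asymp\Phi_R$ *if $1\le R\le t\le2R$ and $|n|_\infty\le R$.*

d) $\Phi_t\lesssim(R/t)^m\Phi_R$ *if $t\le R$.*

*Proof.* The function $\mathcal K$ is harmonic, and its derivatives of order $r\le2$ are $O(a^{-r}\mathcal K)$. The case $r=1$ gives c).

Let $\mathcal K_j$ be the $j$-th factor in $\Phi_t$. Since $y_j$ is holomorphic, the terms of $\Delta\mathcal K_j$ that are quadratic in $\nabla y_j$ cancel. Thus

$$\Delta\mathcal K_j=\varrho\,\partial_t\mathcal K_j+O(t^{-2}g_j\mathcal K_j),\qquad|\nabla\mathcal K_j|\lesssim g_j\mathcal K_j/(t+a_j).$$

The product rule and (4) give a).

For b), apply $\sum_{r\in\mathbb Z}\mathcal K(a,v+2\pi r)\lesssim1$, valid for $a\ge1$, to the factors $j\ge1$. The remaining factor integrates to one.

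For d), note that $\mathcal K(t+a,v)\le(R/t)\mathcal K(R+a,v)$. Hence

$$\Phi_t\le(R/t)^m\int\mathcal K(t+a_0,v_0+\omega)f(\omega)\,d\omega,\qquad f(\omega)=\prod_{j\ge1}\mathcal K(R+a_j,v_j+\omega).$$

The function $f$ varies by a bounded factor on intervals of length $R$, so $f\lesssim f*\mathcal K(R,\cdot)$. We conclude using

$$\mathcal K(t+a_0,\cdot)*\mathcal K(R,\cdot)=\mathcal K(t+R+a_0,\cdot)\le2\mathcal K(R+a_0,\cdot).\qquad∎$$

### 4.2 Comparison of Distant Sheets

In this subsection, $s:\mathcal S\to[0,\infty)$ is bounded and $C^2$, with $\Delta s\le K\varrho$ for some $K\ge1$. We put $I(n)=K+\min_{B_n}s$. No constant depends on $s$ or $K$.

**Lemma 4.** $\int_{\mathcal S}s\,\Phi_1\varrho\,dA\lesssim I(0)$.

*Proof.* We use the weak Harnack inequality, which follows from the mean-value inequality along a chain of discs. It states that a nonnegative superharmonic $f$ on a domain satisfies $\int_Ef\lesssim\min_{E'}f$ for fixed compact subsets $E,E'$. Applying it to $s+K(C-\varphi)$ gives, for fixed compact $E,E'\subset\mathcal S$ and uniformly in $n$,

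$$\int_{T_nE}s\varrho\,dA\lesssim K+\min_{T_nE'}s.\tag{5}$$

Take a small disc $|w_j|<r_0$ about the $j$-th puncture, in a chart containing it. Each component of its preimage in $\mathcal S$ is a half-plane $\operatorname{Re}\zeta>0$, with $w_j=r_0e^{-\zeta}$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb Z^m$ and $e_0=-(1,\dots,1)$. Then $T_{e_j}$ translates this half-plane by $\pm2\pi i$. For suitable $C$, the function $\tilde s=s+K(C-\varphi)$ is superharmonic there, and $\tilde s\asymp s+K$.

*Summation along a half-plane.* Fix one such half-plane. By (5), some $\zeta_*\in[3,4]+i[0,1]$ has $\tilde s(\zeta_*)\lesssim I(0)$. This value dominates the Poisson integral of $\tilde s$ over the line $\operatorname{Re}\zeta=1$. On the image of the segment $1+i[0,1]$ under $T_{re_j}$, (5) gives $\tilde s\gtrsim I(re_j)$. The same argument applies to $s\circ T_n$, so

$$\sum_{r\in\mathbb Z}\frac{I(n+re_j)}{1+r^2}\lesssim I(n),\qquad0\le j\le m.\tag{6}$$

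*Integration over one sheet.* Let $\Sigma=\{-\pi<v_j-v_0\le\pi\text{ for all }j\}$, a fundamental domain, and let $\tilde\varrho=\varrho\prod_j(1+a_j)$. We claim that

$$\int_{T_n\Sigma}s\tilde\varrho\,dA\lesssim I(n).\tag{7}$$

It suffices to take $n=0$. Apart from a relatively compact part, handled by (5), $\Sigma$ is covered by finitely many half-strips $\operatorname{Re}\zeta\ge1$, $|\operatorname{Im}\zeta|\le C$. Cover each by the rectangles $Q_l=2^l([1,2]+i[-C,C])$, $l\ge0$. By scale invariance, the mean of $\tilde s$ over $Q_{l+1}$ is at most $C\min_{Q_l}\tilde s$. Hence $\int_{Q_l}\tilde s\,dA(\zeta)\le C^{l+1}I(0)$. By (4), $\tilde\varrho\,dA\lesssim(1+\operatorname{Re}\zeta)e^{-\operatorname{Re}\zeta}dA(\zeta)$. Summing over $l$ proves (7).

*Conclusion.* Use $\mathcal K(1+a,v)\le(1+a)\mathcal K(1,v)$, and split the integral defining $\Phi_1$ into intervals of length $2\pi$. On $T_n\Sigma$ this gives

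$$\Phi_1\varrho\lesssim\tilde\varrho\sum_{r_0e_0+\dots+r_me_m=n}\ \prod_{j=0}^m\frac1{1+r_j^2}.$$

Now apply (7), sum over $n$, and apply (6) once for each $j$. ∎

**Theorem 5 (Harnack Inequality).** *If $R\ge2$ and $|n|_\infty\le R$, then*

$$\min_Bs\lesssim\frac{G(R)}R\Big(\min_{B_n}s+KR\Big).$$

*Proof.* Let $\nu=K\varrho-\Delta s\ge0$, and define

$$S(t)=\int_{\mathcal S}s\Phi_t\varrho\,dA,\qquad V(t)=\int_{\mathcal S}\Phi_t\nu\,dA.$$

By Lem. 3b, $\int\Phi_t\varrho\,dA\lesssim1$.

We first justify Green's identity. Let $\chi_M=\chi(y/M)$, where $\chi:\mathbb C^m\to[0,1]$ is smooth, compactly supported and equal to one near zero. Then $\chi_M$ has compact support in $\mathcal S$, on which $a_j\lesssim M$. With $g=\sum g_j$, we have $|\nabla\chi_M|\lesssim g/M$ and $|\Delta\chi_M|\lesssim g^2/M^2$. Sum over the sheets using Lem. 3a and 3b, and use (4) and $a_j=\log(1/|w_j|)+O(1)$. This gives

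$$\int\big(|\nabla\chi_M||\nabla\Phi_t|+|\Delta\chi_M|\Phi_t\big)dA\lesssim\frac{\log M}M.$$

Since $s$ is bounded, we may let $M\to\infty$ in $\int s\Delta(\chi_M\Phi_t)=\int\chi_M\Phi_t\Delta s$. Fatou's lemma shows that $V(t)$ is finite, and dominated convergence gives

$$\int s\Delta\Phi_t\,dA=K\int\Phi_t\varrho\,dA-V(t).$$

By Lem. 3a, it follows that

$$-V-Ct^{-2}S\le S'\le CK-V+Ct^{-2}S.$$

The integrating factors $e^{\pm C/t}$ are bounded above and below. Therefore, for $T\ge1$,

$$S(1)\lesssim S(T)+\int_1^TV\,dt\lesssim S(1)+KT.\tag{8}$$

Let $S_n,V_n$ be the same quantities for $s\circ T_n$. Lem. 3c, (8) and Lem. 4 give

$$S(R)+RV(R)\lesssim S_n(2R)+\int_R^{2R}V_n\,dt\lesssim I(n)+KR.$$

Finally, $\Phi_1\varrho\gtrsim1$ on $B$. By (8) and Lem. 3d,

$$\min_Bs\lesssim S(1)\lesssim S(R)+V(R)\int_1^R(R/t)^mdt\lesssim S(R)+G(R)V(R).$$

Combining the last two displays proves the theorem. ∎

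**Corollary 6.** *Let $K\ge1$ and $R\ge2$. Let $h$ be holomorphic on $\mathcal S$, with $|h|\le(2+|\xi|+|y|)^K$. If $|h|\ge e^{-K}$ at a point of some $B_n$ with $|n|_\infty\le R$, then*

$$\|h\|\ge\exp(-CK\,G(R)).$$

*Proof.* For $j\ge1$, put

$$Z_j=1+a_0+a_j+i(v_j-v_0)=1+2\varphi-y_0-\bar y_j.$$

Then $|Z_j|\ge\max(1,|y_j-y_0|)$ and $\Delta Z_j=2\varrho$. Also $|\partial Z_j\,\bar\partial Z_j|\lesssim g_0g_j\lesssim\varrho$. Hence $|\Delta\log|Z_j||\lesssim\varrho$.

In the normalization $w_0=1$, let $\Psi=CK(1+\varphi+\sum_j\log|Z_j|)\ge0$, with $C$ so large that $|h|\le e^\Psi$. For $0<\delta\le1$, set

$$s=1-\tfrac12\log\big(|h|^2e^{-2\Psi}+\delta^2\big).$$

This function is smooth, bounded and nonnegative. The map $f\mapsto\frac12\log(e^{2f}+\delta^2)$ is convex with derivative in $[0,1]$. Therefore $\Delta s\le CK\varrho$ away from the zeros of $h$, and everywhere by continuity.

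Since $\min_{B_n}s\lesssim KR$, Thm. 5 gives $\min_Bs\lesssim KG(R)$. Letting $\delta\to0$, we obtain $\max_B|h|\ge e^{-CKG(R)}$. As $|h|\le e^{CK}$ on $\Omega$, Lem. 13b finishes the proof. ∎

## 5 Construction of Indistinguishable Parameters

At a rational parameter $\theta_0$, the samples (2) are algebraic in $\xi$. At $\theta_0+\delta$, the coefficient of $\delta^r$ in a monomial of the samples is homogeneous of degree $r$ in the logarithms. Cor. 6 allows us to rescale the integrals of these coefficients independently by perturbing $\mu$. Such a perturbation can imitate a change in $\delta$.

**Proposition 7.** *Let $\theta_0\ge0$ be rational, and let $\mu\in\mathcal M$ satisfy $\frac12<\mu<2$. There are $\theta_0<\theta_N<\theta_N'$ and $\mu_N'\in\mathcal M$ such that*

$$\theta_N'\to\theta_0,\qquad\|\mu_N'-\mu\|_\infty\to0,\qquad\theta_N'-\theta_N\ge N^{-C/\ell_N},$$

*and the laws of the $N$ experiments under $(\theta_N,\mu)$ and $(\theta_N',\mu_N')$ are within $1/N$ in total variation.*

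*Proof.* We may assume that time zero is sampled. Write $\theta_0=p/q$, and in this proof take $k=\lceil6L/\log L\rceil$ and $\ell=\lceil\ell_N\rceil$. Put $W=\prod_jw_j$. For $0\le r\le\ell$, let $E_r$ be the space of functions

$$W^{-k}\sum_{|\alpha|=r}\ \sum_{\beta\in\{0,\dots,q-1\}^m}P_{\alpha\beta}(\xi)\,e^{\beta\cdot y/q}\,y^\alpha,$$

where the $P_{\alpha\beta}$ are real polynomials of degree at most $(m+1+\theta_0)k$. Note that $1\in E_0$.

**Independence of the spaces $E_r$.** We claim that every $h=\sum_{r\le\ell}h_r$, with $h_r\in E_r$, satisfies

$$\max_r\|h_r\|_\infty\le\Lambda\|h\|,\qquad\Lambda=e^{CkG(\ell)}.\tag{9}$$

Normalize $\sum|P_{\alpha\beta}|=1$. Then $\|h_r\|_\infty\le e^{Ck}$. By Lem. 13c, $|P_{\alpha\beta}(\xi_0)|\ge e^{-Ck}$ for some $\alpha,\beta$ and some $\xi_0\in X$.

Evaluate $W^kh$ over $\xi_0$ on the sheets $n=n'+qn''$, where $0\le n_j'<q$ and $0\le n_j''\le\ell$. For fixed $n'$, these are the values of a polynomial in $y$ on a product grid with spacing $2\pi q$. The coefficient of $y^\alpha$ in this polynomial is

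$$\sum_\beta P_{\alpha\beta}(\xi_0)\,e^{\beta\cdot y(\xi_0)/q}\,e^{2\pi i\beta\cdot n'/q}.$$

By finite Fourier inversion, one such coefficient has modulus at least $e^{-Ck}$ for some $n'$. Since $\ell\log\ell=o(k)$, Lem. 14 shows that one of the values also has modulus at least $e^{-Ck}$. Cor. 6, with $K=Ck$ and $R=q(\ell+1)$, gives $\|W^kh\|\ge e^{-CkG(\ell)}$. This proves (9), and in particular the sum $E=\bigoplus_rE_r$ is direct.

**Perturbation of the density.** Set

$$\eta=\Lambda^{-3},\quad\delta=N^{-3/\ell},\quad\delta'=\frac\delta{1-\eta},\quad\theta_N=\theta_0+\delta,\quad\theta_N'=\theta_0+\delta'.$$

By (3), $\theta_N'-\theta_N\ge\delta\eta\ge N^{-C/\ell_N}$. By (9), the linear functional

$$h\longmapsto\sum_{r\le\ell}\big((1-\eta)^r-1\big)\int h_r\mu$$

has norm at most $\ell^2\eta\Lambda$ on $E\subset L^2(X)$. It is therefore represented by some $f\in E$ with $\|f\|\le\ell^2\eta\Lambda$. A second use of (9) gives $\|f\|_\infty\le2\ell^3/\Lambda\to0$. The functional vanishes at $1$, so $\int f=0$. Thus $\mu_N'=\mu+f$ belongs to $\mathcal M$, and

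$$(\delta')^r\int h_r\mu_N'=\delta^r\int h_r\mu\qquad(h_r\in E_r,\ r\le\ell).\tag{10}$$

**Comparison of the data.** Consider a monomial of degree at most $k$ in $\xi$ and the samples (2). Let $\gamma_j$ be its exponent in $x_2(t_j)$, and let $h_0(\xi)$ be its value at $\theta_0$. Then $h_r=h_0\,(\gamma\cdot y)^r/r!$ belongs to $E_r$ for $r\le\ell$. At $\theta_0+\delta$ the monomial equals

$$h_0e^{\delta\gamma\cdot y}=\sum_{r\le\ell}\delta^rh_r+O(e^{Ck}\delta^{\ell+1}),$$

and likewise for $\delta'$. By (10), its expectations under the two pairs differ by at most $N^{-3+o(1)}$.

Now apply Lem. 15 to one experiment. The terms of degree at most $k$ contribute at most $N^{-6+o(1)}$. The others contribute at most $\sum_{r>k}C^r/r!=N^{-6+o(1)}$. Hence $\mathrm{TV}\le N^{-2}$ for one experiment, and $\mathrm{TV}\le1/N$ for $N$ experiments. ∎

## 6 Convergence of the Moment Algorithm

We now show that close moments force close parameters. Throughout this section, $k$ and $\varepsilon$ are as in Alg. 1. We fix $\theta,\theta'\in\Theta$ with $\eta=|\theta-\theta'|>0$, and measurable densities $\mu,\mu'$ with values in $[\frac12,2]$, such that

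$$|M_\gamma(\theta,\mu)-M_\gamma(\theta',\mu')|\le\varepsilon^2\qquad(|\gamma|\le2k).\tag{11}$$

For a real polynomial $P(b,z)$, write $\|P\|_\theta=\|P\circ F_\theta\|$ and $[P]=\|P\|_\theta+\varepsilon|P|$. The first step is to show that if $P$ is small on the curve $F_\theta(X)$, then so are its transverse derivatives.

**Lemma 8.** *If $\deg P\le k-m$, then $\|\partial_{z_j}P\|_\theta\le\Gamma[P]$ for all $j$, where $\Gamma=CL^{2m}/\eta$.*

*Proof.* For $\deg P\le k$, applying (11) to $P^2$ gives

$$[P]\asymp\|P\|_{\theta'}+\varepsilon|P|.\tag{12}$$

Define the vector fields

$$A_r=\sum_jb_j^rz_j\partial_{z_j},\qquad D_\theta=-\sum_jb_j^2\partial_{b_j}+\theta A_1.$$

Then $(D_\theta P)\circ F_\theta=\frac d{d\xi}(P\circ F_\theta)$. Moreover, $|P\circ F_\theta|\le e^{Ck}|P|$ on $\Omega$, and $|D_\theta P|\lesssim k|P|$. The same holds for $\theta'$. Lem. 13a with $d=\lceil L\rceil$, together with (12), yields

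$$[D_\theta P]+[D_{\theta'}P]\lesssim L^2[P]\qquad(\deg P<k).$$

Since $D_\theta-D_{\theta'}=(\theta-\theta')A_1$, we obtain $[A_1P]\lesssim L^2\eta^{-1}[P]$.

Next, $D_\theta A_r-A_rD_\theta=-rA_{r+1}$. Thus $A_r$ is a fixed linear combination of products containing $r-1$ factors $D_\theta$ and exactly one factor $A_1$. Each factor raises the degree by at most one, so

$$[A_rP]\lesssim L^{2m}\eta^{-1}[P]\qquad(1\le r\le m).$$

On $X$, the $b_j$ are positive and distinct, so the matrix $(b_j^r)_{r,j=1}^m$ has a bounded inverse. Since $z_j\ge1$, the lemma follows. ∎

The second step is to construct a polynomial which is much smaller on the curve than one of its derivatives of bounded order.

**Proposition 9.** *There is an integer constant $J$ with the following property. Let $\ell\ge\ell_N$ be a multiple of $J$ with $kG(\ell)\le L/5$. Let $p\ge0$ and $1\le q\le\ell^2$ be integers such that $\kappa=q\theta-p$ satisfies $|\kappa|\le\ell^{-2}$. Then:*

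a) $\eta\lesssim|\kappa|+N^{-1/9}$.

b) *If $|\kappa|\ge N^{-1/(16m\ell)}$, then $\eta\le\exp(-ckG(\ell))$.*

*Proof.* We have $\ell\lesssim\log L$, so every fixed power of $\ell$ is $o(k)$.

For a), take $P=z_1^q(b_1/\tau_1)^p-1$, so that $|P|=N^{o(1)}$. Its restrictions to the two curves are $w_1^\kappa-1$ and $w_1^{\kappa'}-1$, where $\kappa'=q\theta'-p$. By (12), $\min(1,|\kappa'|)\lesssim|\kappa|+N^{-1/9}$. The right side tends to zero, and $\eta\le|\kappa|+|\kappa'|$. This proves a).

For b), introduce the polynomials

$$u_j=\frac{z_j^q(b_j/\tau_j)^p-1}\kappa.$$

Along $F_\theta$ they equal $(e^{\kappa y_j}-1)/\kappa$, and this formula continues them to $\mathcal S$.

**An auxiliary polynomial.** Consider real polynomials $H(b_1,u_1,\dots,u_m)$ of degree at most $k/2$ in $b_1$ and less than $\ell$ in each $u_j$. They form a space of dimension greater than $d=\lfloor k\ell^m/2\rfloor$. Hence there is one with $|H|=1$ whose restriction to $F_\theta$ vanishes to order at least $d$ at $\xi=1/2$.

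For $\alpha\in\{0,\dots,J-1\}^m$, let $P_\alpha$ be $\partial_u^\alpha H$ expressed as a polynomial in $(b,z)$, and let $h_\alpha=P_\alpha\circ F_\theta$. Then

$$\deg P_\alpha\le k/2+C\ell^3\le k-m,\qquad\varepsilon|P_\alpha|\le\varepsilon e^k|\kappa|^{-m\ell}\le e^kN^{-1/16}\le e^{-kG(\ell)/4}.$$

Since $|h_0|\le e^{Ck}$ on $\Omega$, the Schwarz lemma gives $\|h_0\|\le e^{Ck}2^{-d}$. If $m=1$, then $h_0$ is entire in $y_1$ and is bounded by $e^{Ck\ell}$ on the disc of radius $\ell$ about $y_1(1/2)$. In that case, $\|h_0\|\le e^{Ck\ell}(C/\ell)^d$. For every $m$, therefore, $\|h_0\|\le e^{-kG(\ell)/4}$.

We have $\partial_{z_j}P_\alpha=P_{\alpha+e_j}\,\partial_{z_j}u_j$. On the curve, $|\partial_{z_j}u_j|=qw_j^\kappa/(|\kappa|z_j)\gtrsim1$. Iterating Lem. 8 gives

$$\|h_\alpha\|\le(C\Gamma)^{mJ}e^{-kG(\ell)/4}.\tag{13}$$

**A large derivative.** Let $R=\ell/J$. By Lem. 13c, there is $\xi_0\in X$ such that $|H(b_1(\xi_0),\cdot)|\ge e^{-Ck}$.

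Consider the values of $u_j$ over $\xi_0$ on the sheets $0\le n_j<R$. Along the segment joining the corresponding values of $y_j$, we have $du_j/dy_j=e^{\kappa y_j}=1+O(1/\ell)$. These $R$ values of $u_j$ therefore have modulus $O(\ell)$ and are at least one apart. Give each multiplicity $J$. Lem. 14 shows that some $h_\alpha$ has modulus at least $e^{-Ck}$ over $\xi_0$ on a sheet with $|n|_\infty<R$.

On $\mathcal S$ we have $|u_j|\le|y_j|e^{|\kappa\operatorname{Re}y_j|}$. Since $|\kappa|\ell\le1$, the function $w_1^k\big(\prod_jw_j\big)h_\alpha$ satisfies the hypotheses of Cor. 6 with $K=Ck$. Consequently,

$$\|h_\alpha\|\ge e^{-C_1kG(R)}\ge e^{-C_1kG(\ell)/J}.\tag{14}$$

For fixed $J$, the factors arising from differentiation and interpolation are $e^{o(k)}$. Thus $C_1$ can be chosen independently of $J$.

Now fix $J\ge8C_1$. Comparing (13) and (14) gives $(C\Gamma)^{mJ}\ge e^{kG(\ell)/8}$. Since $\Gamma=CL^{2m}/\eta$, this proves b). ∎

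*Proof of Theorem 1.* For the upper bound, take $\ell=J\lceil\ell_N\rceil$. By (3), $kG(\ell)\asymp L/\ell_N=o(L)$. Dirichlet's approximation theorem supplies $p,q$ as in Prop. 9. On the event of Lem. 2, the output $\theta'$ of Alg. 1 satisfies (11). If $|\kappa|<N^{-1/(16m\ell)}$ we use Prop. 9a, and otherwise we use Prop. 9b. In both cases $|\theta'-\theta|\le N^{-c/\ell_N}$. The complementary event contributes $O(N^{-1/5})$ to the expected error.

For the lower bound, apply Prop. 7 with $\mu=1$ and a rational $\theta_0$ in the interior of $\Theta$. For any estimator, the expected errors under the two pairs sum to at least $(\theta_N'-\theta_N)(1-1/N)$. ∎

## 7 Consequences and Examples

Thm. 1 is a worst-case statement for a fixed schedule. In this section we examine the roles of the parameter, the initial conditions and the schedule.

### 7.1 Fixed Parameters and the Effect of Rational Approximation

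The hard pairs in Prop. 7 vary with $N$. The failure of polynomial rates nevertheless occurs at fixed pairs, and it depends on the arithmetic of $\theta$. Give $\mathcal M$ the supremum metric, so that $\Theta\times\mathcal M$ is complete.

**Corollary 10.**

a) *For any sequence of estimators, there is a meagre subset of $\Theta\times\mathcal M$ outside which $N^a(\hat\theta_N-\theta)$ is unbounded in probability for every $a>0$.*

b) *If $\theta$ is not a Liouville number, Alg. 1 has expected error $O(N^{-c})$, with an implied constant depending on $\theta$.*

*Proof.* A pair at which some polynomial rate holds belongs to one of the sets

$$\mathcal A_j=\{(\theta,\mu):\ \mathbb P_{\theta,\mu}(|\hat\theta_N-\theta|>jN^{-1/j})\le\tfrac14\text{ for all }N\},\qquad j\ge1.$$

The law of the data is continuous in total variation. Each probability above is therefore lower semicontinuous, and $\mathcal A_j$ is closed.

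Every nonempty open set contains a pair $(\theta_0,\mu)$ as in Prop. 7, with $\theta_0$ interior to $\Theta$. It then contains both pairs constructed there for large $N$. Eventually $\theta_N'-\theta_N>2jN^{-1/j}$, so membership of both in $\mathcal A_j$ would force $\mathrm{TV}\ge1/2$. Thus $\mathcal A_j$ has empty interior, proving a).

For b), take the largest $\ell$ allowed in Prop. 9, so that $kG(\ell)\asymp L$. If $\theta$ is rational, use Prop. 9a with $\kappa=0$. Otherwise $|\kappa|\ge\ell^{-C(\theta)}$, and Prop. 9b applies. ∎

Taking $m=1$ and $\tau_1=1$, the data contain the errors-in-variables regression

$$Z=\xi+\sigma e,\qquad Y=(1+\xi)^\theta+\sigma e'.$$

Cor. 10a therefore answers the question of Butucea and Taupin [1] negatively, even if $N^{-1/2}$ is replaced by an arbitrary negative power of $N$.

### 7.2 Three Species and the Effect of Arbitrary Initial Conditions

By Cor. 10b, the pointwise hard parameters of (1) form a null set. With a third species and arbitrary initial states, the difficulty is no longer confined to a thin set of parameters. Consider the Lotka–Volterra system

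$$\dot x_1=x_1(1-x_1),\qquad\dot x_2=x_2(\theta x_1+x_3),\qquad\dot x_3=x_3(1-x_1),\tag{15}$$

with $\theta\in[0,1]$ and $x(0)\in X\times\{1\}\times[\frac14,\frac94]$. All three states are measured as in Sec. 2.

**Corollary 11.** *For any estimator, let $r_N(\theta)$ be the supremum of $\mathbb E|\hat\theta-\theta|$ over the $N$ initial states. Then $\int_0^1r_N(\theta)\,d\theta\ge N^{-C/\ell_N}$.*

*Proof.* If $x(0)=(\xi,1,\lambda\xi)$, then $x_3=\lambda x_1$, and $(x_1,x_2)$ solves (1) with parameter $\theta+\lambda$. For fixed $\lambda\in[1,3]$, the measurements of $x_1$ and $x_3$ are equivalent to one measurement of $x_1$ with variance $\sigma^2/(1+\lambda^2)$. The data can thus be simulated from data for (1) with noise level $\sigma/\sqrt{10}$.

Apply Prop. 7 at this noise level, with $\theta_0=2$ and $\mu=1$, and put $d_N=\theta_N'-\theta_N$. For any $\theta\in[0,1-d_N]$, choose $\lambda=\theta_N-\theta$. Then

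$$r_N(\theta)+r_N(\theta+d_N)\ge d_N(1-1/N).$$

Integrating over $\theta$ proves the claim. ∎

### 7.3 The Picard Identity and the Effect of Irregular Sampling

Finally, suppose that experiment $i$ is sampled only once, at a recorded time $T_i$. The $T_i$ are independent and uniform on a window $[t_-,t_+]\subset[0,\infty)$, which may be arbitrarily short. Write $(Y_{i1},Y_{i2},Y_{i3})$ for the measured state, with $Y_{i3}=x_3=0$ in the case of (1). An elementary integral estimator, in the spirit of [5], now suffices. The benefit of independent over common sampling times is also known in functional data analysis [3].

**Proposition 12.** *Let $\psi(t)=(t-t_-)(t_+-t)$, and let $\hat\theta$ be the projection onto the parameter interval of*

$$-\frac{\sum_i\big(\psi'(T_i)+\psi(T_i)Y_{i3}\big)Y_{i2}}{\sum_i\psi(T_i)Y_{i1}Y_{i2}}.$$

*For both (1) and (15), $\mathbb E|\hat\theta-\theta|=O(N^{-1/2})$, uniformly in the parameter and the initial states.*

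*Proof.* The Picard identity reads $x_2(t)=1+\int_0^tx_2(\theta x_1+x_3)\,ds$. Multiplying by $\psi'$ and integrating over the window gives

$$-\int(\psi'+\psi x_3)x_2\,dt=\theta\int\psi x_1x_2\,dt.$$

Write the ratio in the statement as $\bar A/\bar B$, where $\bar A$ and $\bar B$ are averages over the experiments and $\bar A$ includes the minus sign. The noise components are independent, so $\mathbb E\bar A=\theta\,\mathbb E\bar B$. Also $\mathbb E\bar B\ge c$, because $x_1\ge1/4$ and $x_2\ge1$. Both variances are $O(1/N)$. Outside an event of probability $O(1/N)$ we have $\bar B\ge c/2$, and then $|\hat\theta-\theta|\le2|\bar A-\theta\bar B|/c$. ∎

## 8 Conclusion

We have determined the order of the minimax exponent for a Lotka–Volterra model observed through noisy experiments with unknown initial conditions. On every fixed finite schedule, the sample complexity is superpolynomial, although the model is fully observed and stably identifiable. Thus no algorithm has a uniform polynomial guarantee for low-quality data under identifiability assumptions alone. For the same model, one randomly timed sample per experiment asymptotically outperforms any fixed number of samples at common times.

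These results are asymptotic. Since $\ell_N$ grows very slowly, they do not quantify the loss at practical sample sizes. We have also not characterized the vector fields for which the obstruction occurs.

## A Auxiliary Lemmas

This appendix records the classical estimates used above.

**Lemma 13.** *Let $h$ be holomorphic near $\Omega$, with $|h|\le M$ on $\Omega$.*

a) $\|h'\|\lesssim d^2(\|h\|+M2^{-d})$ *for every integer $d\ge1$.*

b) $\max_B|h|\lesssim\|h\|^cM^{1-c}$ *for an absolute $c\in(0,1)$.*

c) *On any fixed interval of positive length, a polynomial $P$ of degree at most $d$, $d\ge1$, attains modulus at least $e^{-Cd}|P|$.*

*Proof.* On $X$, the Taylor polynomial of degree $d$ at $1/2$ approximates $h$ within $M2^{-d}$, and its derivative approximates $h'$ within $CMd2^{-d}$. The $L^2$ Markov inequality $\|P'\|\lesssim d^2\|P\|$ [7] gives a).

Since $|h'|\lesssim M$ on $X$, we have $\|h\|_\infty^3\lesssim M\|h\|^2$. The two-constants theorem [15], applied in the interior of $\Omega\setminus X$, gives $\max_B|h|\le\|h\|_\infty^{c'}M^{1-c'}$ for an absolute $c'>0$. This proves b).

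Bernstein's growth lemma [15] bounds the maximum of $P$ on the unit circle by $e^{Cd}$ times its maximum on the interval. Cauchy's coefficient estimate then gives c). ∎

**Lemma 14.** *For each $j\le m$, take $d$ complex nodes, counted with multiplicity, of modulus at most $A$, with distinct nodes at least one apart. Let $H$ have degree less than $d$ in each of $m$ variables. Suppose that $|\partial^\alpha H(u)|\le1$ whenever each $u_j$ is a node of the $j$-th family with multiplicity greater than $\alpha_j$. Then $|H|\le\big(d(2+2A)^d\big)^m$.*

*Proof.* Order each family so that equal nodes are adjacent. The divided-difference recursion bounds the Newton coefficient of order $(i_1,\dots,i_m)$ by $2^{i_1+\dots+i_m}$. The corresponding Newton basis polynomial has coefficient norm at most $(1+A)^{i_1+\dots+i_m}$. Summing gives the bound. ∎

**Lemma 15.** *If $e$ is a standard Gaussian variable, then $\sigma^r\mathrm{He}_r((a+\sigma e)/\sigma)$ has mean $a^r$ and second moment at most $(a^2+\sigma^2r)^r$. If $U,U'$ are bounded random vectors and $e$ is an independent standard Gaussian vector, then*

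$$\mathrm{TV}(U+\sigma e,\,U'+\sigma e)^2\le\sum_\gamma\frac{(\mathbb EU^\gamma-\mathbb EU'^\gamma)^2}{\sigma^{2|\gamma|}\gamma!}.$$

*Proof.* We have $\sigma^r\mathrm{He}_r(a/\sigma+e)=\sum_i\binom ria^{r-i}\sigma^i\mathrm{He}_i(e)$. The $\mathrm{He}_i(e)$ are orthogonal with squared norms $i!$, and $\binom rii!\le r^i$. This proves the first statement.

By the Hermite generating function, the density of $U/\sigma+e$ relative to that of $e$ is $\sum_\gamma\sigma^{-|\gamma|}\mathbb EU^\gamma\,\mathrm{He}_\gamma/\gamma!$. The second statement follows from the Cauchy–Schwarz inequality and orthogonality. ∎
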